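# Learning Regular Languages From Complete Samples in Any Succinct Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regular languages can be learned from a lexicographically ordered complete sample with polynomial storage and polynomially many prediction mistakes. We determine what remains when the lexicographic order is given up. Call an order of presentation *succinct* if shorter strings come first and the strings preceding any given one are accepted by a Deterministic Finite Automaton (DFA) computable in polynomial time. We present one algorithm which identifies every regular language in the limit under every succinct order. It uses polynomial storage and expected polynomial time per example, and it makes $n^{O(\log n)}$ mistakes on a target with $n$ states. If subexponentially secure local pseudorandom generators exist, this bound is optimal: there is a succinct order under which $n^{\Omega(\log n)}$ mistakes are necessary, even with time polynomial in the whole sample.

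## 1 Introduction.

Porat and Feldman [17] identified the regular languages from lexicographically ordered complete samples without storing the examples. Sempere and García [19] did so with deterministic hypotheses that never exceed the target in size, and they singled out the order as essential for learning. In the closely related model of smallest counterexamples, Ibarra and Jiang [9] obtained a polynomial bound, which Birkendorf, Böker and Simon [3] reduced to $|\Sigma|n^2$. Kosoy [12, 13] has recently given efficient predictors for the lexicographic order and its right-to-left version.

These orders share one property: replacing a prefix by an earlier prefix gives an earlier string. This allows an error to be traced to a single transition. With no restriction on the order, polynomial prediction of DFAs is cryptographically hard [11]. The obstacle is computational, since the halving algorithm [14] makes few mistakes in any order.

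We ask how much of the lexicographic order a learner needs. We keep only the property that lets an automaton stand in for the past data, namely that the set of strings seen so far is a small regular language. This holds for Gray codes, for all orders decided by a synchronous automaton, for orders by weight, and for backtracking searches which choose their variables dynamically. We prove two results.

- Under every succinct order, the regular languages are identified in the limit with $n^{O(\log n)}$ mistakes, polynomial storage and expected polynomial time per example. The learner knows the order, but no bound on $n$. This result is unconditional.
- Under a cryptographic assumption, some succinct order forces $n^{\Omega(\log n)}$ mistakes.

So the worst-case price of exchanging the lexicographic order for a succinct one is quasi-polynomial. We know of no earlier subexponential bound for efficient learners under this class of orders. Our polynomials have large degrees, and we make no claim of practicality.

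Several ingredients come from earlier work. The potential arguments are those of the perceptron [15]. Learning one kernel for many related tasks is an idea from multi-task learning [1, 5, 16]. Recursive decomposition of the input is used for automata in [18], where the learner can query intermediate states. Our learner asks no queries. The lower bound uses the tree of Goldreich, Goldwasser and Micali [8], revealed from left to right as in Blum's separation of learning models [4]. Local generators were applied to the hardness of learning automata in [6].

Part 2 fixes the notation. Part 3 describes the algorithm and proves the mistake bound and the convergence. Part 4 bounds the time and the space, and proves the lower bound.

## 2 Basic concepts and notation.

The alphabet $\Sigma$ is fixed and has at least two symbols, and $\lambda$ is the empty string. The target $L$ has characteristic function $f$ and is accepted by a DFA with $n\ge2$ states. We write $u^{-1}J=\{v: uv\in J\}$, and $[E]\in\{0,1\}$ for the truth value of $E$. Logarithms are binary unless a base is shown.

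**Definition 1.** An *order of presentation* is a linear order $\prec$ on $\Sigma^*$ in which shorter strings come first. A learner receives the strings in this order. It predicts $f(x)$ for each string $x$, and is then told the value. A wrong prediction is a *mistake*.

**Definition 2.** Let $\mathrm{Pred}(w)=\{x\in\Sigma^{|w|}:x\prec w\}$. The order has *size* $K(\ell)$, for a nondecreasing function $K$, if a procedure computes from each $w\in\Sigma^\ell$ a DFA for $\mathrm{Pred}(w)$ with at most $K(\ell)$ states, in time polynomial in $\ell$ and $K(\ell)$. The learner has this procedure and the bound $K$. The order is *succinct* if $K$ is a polynomial.

The following orders are succinct.

- Any order in which a synchronous two-tape automaton compares strings of equal length. It suffices to fix one tape to $w$.
- The order of the leaves of a backtracking search which chooses the next position, and the order of its values, by any polynomial-time rule. The path to $w$ ranks the positions, and the DFA remembers the highest-ranked difference from $w$ found so far.
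- The order by Hamming weight, or by the number of occurrences of a fixed pattern, with ties broken by any succinct order.

We now fix a length $\ell\ge2$ and put $K=K(\ell)$.

**Definition 3.** The *blocks* form a binary tree of intervals of $\prec$ with root $\Sigma^\ell$. A block with more than one string is divided into two intervals, each holding at least a quarter of it. Part 4.1 shows how the learner finds such a division. Each string lies in at most $1+3\ell\log|\Sigma|$ blocks.

**Definition 4.** The *segments* form a binary tree of intervals of positions, with root $I_0=(0,\ell]$ and height $\lceil\log\ell\rceil$. A segment $I$ with more than one position is *compound*, and is divided into nearly equal halves $I_1,I_2$. The substring of $x$ at the positions of $I$ is $x_I$.

**Definition 5.** Let $J$ be a block and $u\in\Sigma^i$. The set $u^{-1}J$ is a *shape* of $J$ at position $i$. The partial function $v\mapsto f(uv)$ with domain $u^{-1}J$ is a *profile* of $J$ at position $i$. If $p$ and $P$ are the shape and profile of $u$, then $p\cdot y$ and $P\cdot y$ denote those of $uy$. They do not depend on the choice of $u$.

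Since $J$ is a difference of two initial intervals, it has at most $K^2$ shapes and $nK^2$ profiles at each position. The shapes can be computed before $J$ is presented. The profiles are known once $J$ has been presented.

**Definition 6.** Let $I=(i,j]$, and let $P,Q$ be profiles of $J$ at positions $i,j$. They define a *task* of $J$ on $I$, namely the function
$$t_{P,Q}(x)=[P\cdot x_I=Q]\qquad(x\in\Sigma^\ell).$$
The *scope* of this task is the set of $x$ with $(\operatorname{dom}P)\cdot x_I=\operatorname{dom}Q$. Here $P$ need not be the profile of the prefix of $x$ itself.

**Definition 7.** A *kernel* is a real positive semidefinite matrix $\kappa$ indexed by $\Sigma^\ell$. The functions $\kappa(x,\cdot)$ span a Euclidean space in which $\langle g,\kappa(x,\cdot)\rangle=g(x)$. Its norm is $\|g\|_\kappa$. Sums and entrywise products of kernels are kernels, and for $a>0$ we have [2]
$$\|g+g'\|_{\kappa+\kappa'}^2\le\|g\|_\kappa^2+\|g'\|_{\kappa'}^2,\qquad
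\|gg'\|_{\kappa\kappa'}\le\|g\|_\kappa\|g'\|_{\kappa'},\qquad
\|g\|^2_{\kappa/a}=a\|g\|^2_\kappa. \tag{1}$$
Kernels are kept as formulas and evaluated only where needed.

## 3 Algorithm and properties.

For each segment, the algorithm seeks a kernel in which the tasks on that segment have approximations of small norm. Kernels for two halves can be multiplied to give a kernel for the whole, but this raises the norms to a constant power. Repeating it $\log\ell$ times would give exponential norms.

The algorithm therefore reduces the norms after every multiplication. This is possible because all the tasks of all the sub-blocks of a block $J$ are sums of the few tasks of $J$. Each finished sub-block thus gives training data for one common kernel. Each reduction multiplies the mistake bound by a polynomial, and there are $\lceil\log\ell\rceil$ levels of them.

The algorithm has a parameter $N$, a power of two with $N\ge64\ell|\Sigma|K^2$. Put
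$$\varepsilon=N^{-3},\quad\theta=N^{-6},\quad\gamma=N^{-7},\quad T=N^{13},\quad U=N^{177}.$$

While a block $J$ is being presented it is *open*, and it owns the following objects.

- A kernel $\kappa_{I,J}$ for each segment $I$, and a kernel $\beta_{I,J}$ for each compound segment. These are fixed when $J$ opens.
- A symmetric operator $G_{I,J}$ on the space of $\beta_{I,J}$, for each compound segment $I$.
- A predictor $h_J$ in the space of $\kappa_{I_0,J}$.
- A set $Z_{I,J}$ of stored strings, called *witnesses*, for each segment $I$.

Operators and predictors start at zero, and witness sets start empty. An operator or predictor is *exhausted* as soon as it has been updated $U$ times. It is never updated again.

For $G=G_{I,J}$, write $\psi(x)=\beta_{I,J}(x,\cdot)$ and
$$k_{I,J}(x,y)=\langle\psi(x),(G+2\gamma\,\mathrm{Id})\psi(y)\rangle.$$
Between calls of *train*, this will be a kernel unless $G$ is exhausted. Let $\chi(x)=[k_{I,J}(x,x)\le N^3]$, and define the clipped kernel
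$$\bar k_{I,J}(x,y)=\chi(x)\chi(y)k_{I,J}(x,y).$$
If $G$ is exhausted, put $\bar k_{I,J}=0$.

Figure 1 gives the algorithm for one length. Its three operations are explained below.

```
Input:  the strings of length l, in order, with their labels.
Output: a prediction for each string.
Method:
  for each string x do
     for each block J beginning with x, largest first, do open(J);
     predict(x);
     for each block J' ending with x, smallest first, do
        compute the profiles of J';
        for each block J strictly containing J'
            and each compound segment I do train(I,J,J');
        close J' and discard its objects;
```

Figure 1: The algorithm for the strings of one length.

**open($J$).**

If $I$ is a single position, put $\kappa_{I,J}(x,y)=[x_I=y_I]$. If $I$ is compound, put
$$\kappa_{I,J}=N^{-4}\sum_{J^+\supsetneq J}\bar k_{I,J^+},\tag{2}$$
using the operators as they stand at this moment.

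For compound $I$, let $p,r,q$ range over the shapes of $J$ at the left end, the division point and the right end of $I$. Define
$$m_{p,r,q}(x)=[p\cdot x_{I_1}=r\text{ and }r\cdot x_{I_2}=q],\qquad
\mu(x,y)=\sum_{p,r,q}m_{p,r,q}(x)m_{p,r,q}(y).$$
Writing $\kappa_1=\kappa_{I_1,J}$ and $\kappa_2=\kappa_{I_2,J}$, and taking products entrywise, put
$$\beta_{I,J}=\frac12[x=y]+\frac{1}{8N}\,\mu\,(\kappa_1^2+\kappa_1^3)(\kappa_2^2+\kappa_2^3).\tag{3}$$
The sum in (2) has at most $N$ terms, and $\mu(x,x)\le N$. Hence all the kernels $\kappa_{I,J}$ and $\beta_{I,J}$ have diagonal entries at most 1.

**predict($x$).**

Take the largest open block $J$ whose predictor is not exhausted. One exists, since $\{x\}$ has just been opened. Predict $[h_J(x)>1/2]$. If this is a mistake, add $x$ to $Z_{I_0,J}$ and update
$$h_J:=h_J+\tfrac14(2f(x)-1)\,\kappa_{I_0,J}(x,\cdot).$$

**train($I,J,J'$).**

Write $G=G_{I,J}$ and $k=k_{I,J}$. An *update with sign $\sigma$ and vector $v$* replaces $G$ by $G+\sigma\gamma\,v\otimes v$, where $(v\otimes v)w=\langle v,w\rangle v$. The operation stops at once if $G$ is or becomes exhausted.

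(a) If some $x\in Z_{I,J'}$ has $k(x,x)>N^3$, update with sign $-1$ and vector $\psi(x)$. Add $x$ to both $Z_{I_1,J}$ and $Z_{I_2,J}$ as part of this update, and go to (c).

(b) Otherwise, test each task $t$ of $J'$ on $I$ as follows. Start with $g=0$. A *step* chooses a string $x\in Z_{I,J'}$ in the scope of $t$ with $|g(x)-t(x)|>\varepsilon$, and replaces $g$ by $g+\theta\sigma k(x,\cdot)$, where $\sigma$ is the sign of $t(x)-g(x)$. The task *passes* if, after fewer than $T$ steps, no such string exists.

If some task takes $T$ steps, with strings $x_1,\dots,x_T$ and signs $\sigma_1,\dots,\sigma_T$, update with sign $+1$ and vector
$$v=\frac1T\sum_{i=1}^T\sigma_i\psi(x_i).$$
Add these strings to both $Z_{I_1,J}$ and $Z_{I_2,J}$ as part of this update, and go to (c).

(c) While $G+2\gamma\,\mathrm{Id}$ is not positive semidefinite, choose $v$ in the span of $\{\psi(x):x\in Z_{I_1,J}\}$ with $\|v\|\le1$ and $\langle v,Gv\rangle\le-\gamma$. Update with sign $+1$ and vector $v$. Such a vector exists because this span contains the range of $G$.

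Every update has $\|v\|\le1$. The witness sets of $J'$ are complete before they are used for training, since the smaller blocks are processed first.

We now analyse a run. In Lemmas 1 to 5 we assume that $N\ge nK^2$, so a block has at most $N$ profiles at each position.

A block $J$ is *good for $I$* if, for every task $t$ of $J$ on $I$, there is a function $g$ with
$$\|g\|_{\kappa_{I,J}}\le N^6,\qquad |g(x)-t(x)|\le\varepsilon\ \text{ for all }x\in Z_{I,J}\text{ in the scope of }t.$$
Here $Z_{I,J}$ has its final value. Otherwise $J$ is *bad for $I$*. The algorithm never needs to know which blocks are good.

**Lemma 1.** *Let $J'\subseteq J$, and let $t$ be a task of $J'$ on $I$. There are a profile $P$ and a set $\mathcal Q$ of profiles of $J$ such that $t=\sum_{Q\in\mathcal Q}t_{P,Q}$ on the scope of $t$.*

*Proof.* Let $t=t_{P',Q'}$. Choose a prefix $u$ with profile $P'$ in $J'$, and let $P$ be its profile in $J$. Let $\mathcal Q$ consist of the profiles of $J$ at the right end of $I$ which extend $Q'$ as partial functions.

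If $x$ is in the scope of $t$, then $P'\cdot x_I$ is the restriction of $P\cdot x_I$ to $\operatorname{dom}Q'$. It therefore equals $Q'$ exactly when $P\cdot x_I\in\mathcal Q$. ∎

**Lemma 2.** *Suppose that $J$ is good for both halves of $I$. For the tasks $t_{P,Q}$ of $J$ on $I$ there are functions $b_{P,Q}$, of $\beta_{I,J}$-norm at most $N^{39}$, such that*
$$\sum_Q|b_{P,Q}(x)-t_{P,Q}(x)|\le\varepsilon/4\tag{4}$$
*for every $P$ and every $x\in Z_{I_1,J}=Z_{I_2,J}$.*

*Proof.* Let $S$ range over the profiles of $J$ at the division point of $I$. Write $m_{P,S,Q}$ for the function $m$ indexed by the three domains. Then
$$t_{P,Q}=\sum_S m_{P,S,Q}\,t_{P,S}\,t_{S,Q}.$$
Let $g_{P,S}$ and $g_{S,Q}$ be the approximations given by goodness. With $\pi(z)=3z^2-2z^3$, define
$$b_{P,Q}=\sum_S m_{P,S,Q}\,\pi(g_{P,S})\,\pi(g_{S,Q}).$$

If $z$ is within $\varepsilon$ of a value in $\{0,1\}$, then $\pi(z)$ is within $4\varepsilon^2$ of that value. If $m_{P,S,Q}(x)=1$, then $x$ lies in the scopes of both $t_{P,S}$ and $t_{S,Q}$. So on a witness each term has error at most $9\varepsilon^2$. There are at most $N^2$ pairs $(S,Q)$, and $9N^2\varepsilon^2\le\varepsilon/4$. This proves (4).

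By (1), $\|g\|_\kappa\le N^6$ implies $\|\pi(g)\|^2_{\kappa^2+\kappa^3}\le13N^{36}$. Also $\|m_{P,S,Q}\|_\mu\le1$. By (1) and (3),
$$\|b_{P,Q}\|_{\beta_{I,J}}\le N\cdot\sqrt{8N}\cdot13N^{36}\le N^{39}.\qquad∎$$

**Lemma 3.** *If $J$ is good for both halves of $I$, then $G_{I,J}$ is never exhausted.*

*Proof.* With the functions of Lemma 2, define
$$G^*=N\sum_{P,Q}b_{P,Q}\otimes b_{P,Q}.$$
This operator is positive semidefinite, and its Frobenius norm is at most $N\cdot N^2\cdot N^{78}=N^{81}$. We show that, just before any update with sign $\sigma$ and vector $v$,
$$\sigma\langle v,(G^*-G)v\rangle\ge\gamma.\tag{5}$$
Every string used in an update belongs to the final set $Z_{I_1,J}$, so (4) applies to it.

*Update (a).* Since $\sum_Q t_{P,Q}(x)=1$, (4) gives $\sum_Q b_{P,Q}(x)^2\le(1+\varepsilon/4)^2\le2$. Hence $\langle v,G^*v\rangle\le2N^2$. On the other hand $\langle v,Gv\rangle>N^3-2\gamma$, and (5) follows.

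*Update (b).* At each step $\sigma_i g(x_i)\le\sigma_it(x_i)-\varepsilon$ and $\theta k(x_i,x_i)\le\varepsilon$. So the step increases $\|g\|_k^2$ by
$$2\theta\sigma_i g(x_i)+\theta^2k(x_i,x_i)\le2\theta\big(\sigma_it(x_i)-\varepsilon/2\big).\tag{6}$$
Let $\zeta=\frac1T\sum_i\sigma_it(x_i)$, which is at most 1. Summing (6) over the $T$ steps gives
$$0\le\|g\|_k^2=(\theta T)^2\langle v,(G+2\gamma\,\mathrm{Id})v\rangle\le2\theta T(\zeta-\varepsilon/2).$$
Therefore $\zeta\ge\varepsilon/2$ and $\langle v,Gv\rangle\le2/(\theta T)=2\gamma$.

Take $P$ and $\mathcal Q$ from Lemma 1, and put $b=\sum_{Q\in\mathcal Q}b_{P,Q}$. By (4), $|b(x_i)-t(x_i)|\le\varepsilon/4$ for all $i$. Thus $\langle b,v\rangle\ge\zeta-\varepsilon/4\ge\varepsilon/4$. By the Cauchy–Schwarz inequality and $N\ge64$,
$$\langle v,G^*v\rangle\ge N\sum_{Q\in\mathcal Q}\langle b_{P,Q},v\rangle^2\ge\langle b,v\rangle^2\ge\varepsilon^2/16\ge4\gamma.$$
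This gives (5).

*Update (c).* Here $\langle v,G^*v\rangle\ge0$ and $\langle v,Gv\rangle\le-\gamma$, so (5) holds.

By (5), each update decreases $\|G^*-G\|_F^2$ by at least $2\gamma^2-\gamma^2\|v\|^4\ge\gamma^2$. The number of updates is therefore at most $N^{162}/\gamma^2=N^{176}<U$. ∎

**Lemma 4.** *Let $\mathcal B_I$ be the set of blocks which contain, or are equal to, a block that is bad for $I$. Then*
$$|\mathcal B_{I_0}|+1\le(2NU+4)^{\lceil\log\ell\rceil}.$$

*Proof.* If $I$ is a single position, every task is a function of one symbol and has norm at most $\sqrt{|\Sigma|}$. So $\mathcal B_I$ is empty.

Let $I$ be compound, and let $J$ be good for both halves. Mark a block $J'\subsetneq J$ if the call *train*$(I,J,J')$ makes an update. By Lemma 3, fewer than $U$ blocks are marked and $G_{I,J}$ is never exhausted.

Suppose that $J'\subsetneq J$ is unmarked and has no marked sub-block. We claim that it is good for $I$. The operator $G_{I,J}$ does not change between the opening and the closing of $J'$. So the kernel $k$ tested in *train*$(I,J,J')$ is the one whose clipped version entered $\kappa_{I,J'}$ through (2). That call makes no update, so $\chi=1$ on $Z_{I,J'}$ and every task passes.

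For each task, the final function $g$ has error at most $\varepsilon$ on the witnesses in its scope. By (6), $\|g\|_k^2\le2\theta T=2N^7$. The function $\chi g$ has the same values on the witnesses, and its norm in the clipped kernel is at most $\|g\|_k$. Hence
$$\|\chi g\|^2_{\kappa_{I,J'}}\le N^4\cdot2N^7\le N^{12},$$
which proves the claim.

A marked block lies in at most $N$ blocks. So at most $NU+1$ members of $\mathcal B_I$ lie within $J$, counting $J$ itself.

Now put $\mathcal C=\mathcal B_{I_1}\cup\mathcal B_{I_2}$. This set is closed under taking ancestors in a binary tree, so there are at most $|\mathcal C|+1$ maximal blocks outside it. Each of them is good for both halves. Consequently
$$|\mathcal B_I|\le|\mathcal C|+(|\mathcal C|+1)(NU+1),$$
and so
$$|\mathcal B_I|+1\le(NU+2)\big((|\mathcal B_{I_1}|+1)+(|\mathcal B_{I_2}|+1)\big).$$
The lemma follows by induction on the height of $I$. ∎

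**Lemma 5.** *The run makes at most $M(N)=2U(2NU+4)^{\lceil\log\ell\rceil}$ mistakes.*

*Proof.* Suppose that $J$ is good for $I_0$. Then some $g$ of norm at most $N^6$ is within $\varepsilon$ of $f$ on $Z_{I_0,J}$. Indeed, if $J$ has no positive string, take $g=0$. Otherwise use the task from the only profile at position 0 to the profile $\{\lambda\mapsto1\}$. This task has scope $J$ and equals $f$ there.

At a mistake of $h_J$ we have $(2f(x)-1)(g(x)-h_J(x))\ge1/2-\varepsilon\ge1/4$. The update therefore decreases $\|g-h_J\|^2$ by at least $1/8-1/16=1/16$. So $h_J$ is updated at most $16N^{12}<U$ times, and is never exhausted.

A block predicts only when the predictors of all its proper ancestors are exhausted, and those ancestors are then bad for $I_0$. So a block which predicts either belongs to $\mathcal B_{I_0}$ or is a maximal block outside it. There are at most $2|\mathcal B_{I_0}|+1$ such blocks, and each makes at most $U$ mistakes. Apply Lemma 4. ∎

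**Theorem 1.** *Under an order of size $K$, the strings of length $\ell\ge2$ can be predicted with $(nK\ell)^{O(\log\ell)}$ mistakes, with no knowledge of $n$. The storage and the expected time per example are polynomial in $n$, $K$ and $\ell$.*

*Proof.* Start with the least permitted $N$. When the number of mistakes made with the present value exceeds $M(N)$, double $N$. Keep the blocks and the automata which record their labels (part 4.1). Discard all other objects, and apply *open* again to the open blocks, largest first.

Lemmas 1 to 5 apply to a run restarted in this way, on the tree of blocks not yet closed. Their proofs use the true profiles of these blocks, but do not require that every string of a block was predicted during that run. So no doubling occurs once $N\ge nK^2$. The last value of $N$ is $O(nK^2\ell)$, and summing $M(N)+1$ over the values used gives the mistake bound. The time and the storage are bounded in part 4. ∎

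**Theorem 2.** *Under every succinct order, every regular language is identified in the limit with $n^{O(\log n)}$ mistakes in total. The conjectures are DFAs with at most $n$ states, and they converge to the minimal DFA of the target. The storage and the expected time per example are polynomial in $n$ and the length of the current string.*

*Proof.* After each length $r$ the learner holds a DFA for $L\cap\Sigma^{\le r}$. It obtains it from the previous one and the profiles of the block $\Sigma^r$, by union and minimization. This DFA has $O(n(r+1))$ states. Strings of length at most 1 are recorded directly.

From it the learner builds a conjecture by the construction of Trakhtenbrot and Barzdin [20]. States are strings, beginning with $\lambda$, and each state carries its own label. The extensions $ua$ of states $u$ by symbols $a$ are processed by length and then lexicographically.

- If $ua$ agrees with an existing state on all suffixes of length at most $r-|ua|$, the transition is directed to that state. This condition is vacuous when $|ua|>r$.
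- Otherwise $ua$ becomes a state.

Each test is a search in the product of the stored DFA with itself. The states are pairwise distinguishable in $L$, so there are at most $n$ of them. Following a redirected transition replaces a string of length at most $r$ by a shorter or lexicographically earlier one with the same label. By induction, the conjecture is correct on $\Sigma^{\le r}$.

During the next length the learner runs the algorithm of Theorem 1, but it predicts with its conjecture until the conjecture first errs. It then uses that algorithm for the rest of the length. A conjecture which has not erred is kept.

Two DFAs with at most $n$ states which agree on $\Sigma^{\le2n-2}$ are equivalent. So after length $2n-2$ the conjecture is the minimal DFA of $L$, and no further mistakes occur. The total number of mistakes is at most
$$1+|\Sigma|+\sum_{\ell=2}^{2n-2}\Big(1+(nK(\ell)\ell)^{O(\log\ell)}\Big)=n^{O(\log n)}.\qquad∎$$

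## 4 Complexity.

The bounds of parts 4.1 and 4.2 hold for every permitted $N$, whether or not $N\ge nK^2$.

### 4.1 Time complexity.

We consider each action in turn.

- *Dividing a block.* Path counting in the DFA of $J$ lets us draw $w\in J$ uniformly and compute $|J\cap\mathrm{Pred}(w)|$. With probability at least $1/3$, both $J\cap\mathrm{Pred}(w)$ and its complement in $J$ hold at least a quarter of $J$. We repeat until this happens. This is the only use of randomness, and the mistake bound holds for every outcome.

- *Computing the profiles.* The profiles of $J$ are the states of the minimal layered automaton with outputs 0, 1 and "outside $J$". For a single string this automaton is immediate. For a larger block it is obtained from the automata of its two parts by a product and a minimization. It has at most $nK^2(\ell+1)$ states. The tasks and their scopes are read from it.

- *Evaluating the kernels.* An operator is stored as its list of updates, and each vector as a linear combination of the $\psi(x)$ for witnesses $x$. An earlier value of the operator, as used in (2), is a prefix of that list. Let $W$ consist of all stored witnesses and the current string. We tabulate on $W\times W$ the kernels of all open blocks, treating shorter segments first. Each entry takes polynomially many arithmetic operations on entries already tabulated.

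- *Step (c).* Let $\Gamma$ and $A$ be the matrices with entries $\beta_{I,J}(x,y)$ and $\langle\psi(x),G\psi(y)\rangle$, for $x,y\in Z_{I_1,J}$. The test is whether $A+2\gamma\Gamma$ is positive semidefinite, and this is decided exactly by elimination. If it is not, the minimum of $a^{\mathsf T}Aa$ subject to $a^{\mathsf T}\Gamma a=1$ is below $-2\gamma$.

  By the first term of (3), all eigenvalues of $\Gamma$ are at least $1/2$, so such vectors $a$ have Euclidean norm at most $\sqrt2$. The dimensions of $A$ and $\Gamma$ and the absolute values of their entries are $N^{O(1)}$. Hence an approximate minimizer, found by a standard eigenvalue computation, scaled by $0.9$ and rounded to $O(\log N)$ binary digits, gives the required $v=\sum_x a_x\psi(x)$.

- *Size of the numbers.* All stored coefficients are dyadic rationals with $O(\log N)$ digits. Suppose the kernels $\kappa$ of two halves need $e$ binary digits after the point. Then $\beta$ needs $6e+O(\log N)$ digits. The kernel $k$ is quadratic in the entries of $\beta$, so it and the next $\kappa$ need $12e+O(\log N)$ digits. After $\lceil\log\ell\rceil$ levels this is $O(\ell^4\log N)$. All entries have absolute value $N^{O(1)}$, so the kernels can be evaluated exactly.

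One example opens and closes at most $N$ blocks, and causes at most $N^2\ell$ calls of *train*. Each call tests at most $(nK^2)^2$ tasks for at most $T$ steps each, and makes at most $U$ updates. The expected time per example is therefore polynomial in $n$, $K$ and $\ell$.

### 4.2 Space complexity.

At most $N$ blocks are open. Each has fewer than $2\ell$ segments, and each segment has at most $U$ updates and $UT$ witnesses. Each open block also keeps its own DFA and, once its first part has closed, the profile automaton of that part. The kernels of an open block refer only to objects of that block and its ancestors, so nothing else is retained. The storage is polynomial in $n$, $K$ and $\ell$, even when the number of mistakes is not.

### 4.3 A lower bound on the number of mistakes.

We use the following assumption.

**Assumption.** There are constants $c\ge2$ and $0<\delta\le1$, and maps $F_m:\{0,1\}^m\to\{0,1\}^{m^2}$, with these properties. Each output bit is a function of $c$ input bits, and the description of $F_m$ is computable in time polynomial in $m$. For large $m$, no circuit of size $2^{m^\delta}$ distinguishes $F_m(s)$, for uniform $s$, from a uniform string with advantage greater than $1/m$.

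Subexponentially secure local generators of polynomial stretch are assumed, for example, in [10], and a constant number of compositions makes the stretch quadratic. The usual candidate is based on Goldreich's function [7]. If the description of $F_m$ is sampled rather than computed, the result below holds with that description supplied as advice to the procedure of Definition 2.

**Theorem 3.** *Under the Assumption there is a succinct order on $\{0,1\}^*$ with the following property. Every learner, possibly randomized, which spends expected time $(n2^\ell)^{O(1)}$ on each example of length $\ell$ makes $n^{\Omega(\log n)}$ expected mistakes on some target with at most $n$ states, for all large $n$.*

*Proof.* Let $m=2^b$ be large, and identify $\{0,\dots,m-1\}$ with $\{0,1\}^b$. Put $d=\lfloor(\delta/2)\log_c m\rfloor$.

*The targets.* An *expression of level 0* is an index $i\in\{0,1\}^b$. An expression of level $j+1$ is a string
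$$a\,e_1\cdots e_c\,\tau,$$
where $a\in\{0,1\}^b$ is a *tag*, the $e_i$ have level $j$, and $\tau\in\{0,1\}^{2^c}$ is a truth table. The expressions of level $d$ are exactly the binary strings of a certain length $\ell_m=\Theta(m^{\delta/2}\log m)$. These lengths increase strictly with $b$.

Given a seed $s\in\{0,1\}^m$, the value of an index $i$ is the bit $s[i]$. The value of a larger expression is its truth table applied to the values of its arguments. Let $L_s$ be the set of expressions of level $d$ with value 1. A DFA for $L_s$ keeps the position, the index being read, at most $c$ values for each level, and one selected table entry. It has $O(\ell_m m2^{cd})=m^{O(1)}$ states.

*The order.* Consider the $m$-ary tree of depth $d$, whose nodes are sequences of tags. Put $s_\lambda=s$, and let $s_{\alpha a}$ be piece number $a$ of $F_m(s_\alpha)$, cut into $m$ pieces of $m$ bits. Define $e(\lambda,i)=i$. If bit $i$ of piece $a$ of $F_m(y)$ is $\tau(y[i_1],\dots,y[i_c])$, define
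$$e(\alpha a,i)=a\,e(\alpha,i_1)\cdots e(\alpha,i_c)\,\tau.$$
The string $e(\alpha,i)$ does not depend on $s$, and its value is $s_\alpha[i]$.

For a node $\alpha$ of depth $j<d$, let $S_\alpha$ be the set of expressions of level $d$ in which every subexpression of level $j$ is one of the $m$ strings $e(\alpha,i)$. For a leaf, let $S_\alpha=\{e(\alpha,0)\}$. These sets have three properties.

1. $S_\lambda=\{0,1\}^{\ell_m}$ and $S_{\alpha a}\subseteq S_\alpha$.
2. Every expression of level $d$ begins with $d$ tags. If it lies in $S_{a_1\cdots a_j}$, the last $j$ of these tags are $a_j,\dots,a_1$. So incomparable nodes have disjoint sets.
3. The labels of all strings in $S_\alpha$ can be computed from $s_\alpha$ alone.

Assign each string to the deepest node whose set contains it. Order the strings of length $\ell_m$ by the postorder of their nodes, and lexicographically within a node. Order all other lengths lexicographically.

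*The order is succinct.* Let $w$ be assigned to $\alpha$. By property 2, this node is found in polynomial time. Let $\mathrm{Left}(\alpha)$ consist of the children of $\alpha$, together with the earlier siblings of $\alpha$ and of its ancestors. It has at most $dm$ members, and
$$\mathrm{Pred}(w)=\bigcup_{\nu\in\mathrm{Left}(\alpha)}S_\nu\ \cup\ \{x\in S_\alpha:x<_{\rm lex}w\}.$$

Each $S_\nu$ has a DFA of polynomial size. It keeps the position and its place in the prefix tree of the $m$ strings $e(\nu,i)$. The last set in the formula is handled by a product with a lexicographic comparison.

For the union over $\mathrm{Left}(\alpha)$, a DFA reads the initial tags $a_d,\dots,a_1$. It remembers the most recently read tag, with its level, which differs from the corresponding entry of $\alpha$. If there is none, it remembers the tag of level $|\alpha|+1$, when that level exists. This identifies the only $\nu\in\mathrm{Left}(\alpha)$ whose set can contain the input, or shows that there is none. It also determines the state of the DFA for $S_\nu$ after these tags, and the run continues in that DFA.

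The construction takes time $m^{O(1)}$, which is polynomial in $\ell_m$.

*The mistakes.* Choose $s$ uniformly and fix a leaf $\alpha$. The predecessors of $x_\alpha=e(\alpha,0)$ within its length are exactly the members of the sets $S_\nu$ for $\nu\in\mathrm{Left}(\alpha)$. All shorter strings are negative. By property 3, the whole presentation before $x_\alpha$ can be computed from the seeds $s_\nu$, $\nu\in\mathrm{Left}(\alpha)$.

Consider the tuple formed by these seeds and $s_\alpha$. Replace the outputs of $F_m$ along the path to $\alpha$ by uniform strings, one at a time from the root. At each replacement the input seed is uniform, is not part of the tuple, and is used only through $F_m$. After $d$ replacements the tuple is uniform. Since $\ell_m=o(m^\delta)$, circuits of size $2^{O(\ell_m)}$ distinguish the original tuple from a uniform one with advantage at most $d/m$.

Apply this to the following test. Simulate the learner up to $x_\alpha$, computing the labels from the given seeds. Reject if it exceeds twenty times its bound on the expected total time. Otherwise accept if its prediction equals bit 0 of the last seed. This test has size $2^{O(\ell_m)}$. On a uniform tuple it accepts with probability at most $1/2$. By Markov's inequality for the time limit, the learner therefore predicts $x_\alpha$ correctly with probability at most
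$$\frac12+\frac dm+\frac1{20}\le\frac23.$$

There are $m^d$ leaves. So for some seed $s$ the expected number of mistakes on $L_s$ is at least $m^d/3=m^{\Omega(\log m)}$. Given a large $n$, take the largest $m=2^b$ for which the above bound on the number of states is at most $n$. Then $m=n^{\Omega(1)}$, and the theorem follows. ∎

Theorems 2 and 3 match up to the constant in the exponent. The algorithm uses its knowledge of the order to divide the blocks and to obtain their shapes in advance. We leave open whether the same bound is possible when the succinct order is unknown to the learner.
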